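# On the limits of node-wise guarantees for the rank-two approach to $\mathbb Z_2$ synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Burer–Monteiro method usually cover all second-order critical points at once. For Gaussian $\mathbb Z_2$ synchronization at rank two, we determine how far such guarantees can go for individual labels below the exact recovery threshold. Let the squared signal-to-noise ratio be $\alpha\log n$, with $0<\alpha\le2$. If $\alpha>2/3$, all second-order critical points, rounded along their top singular vector, are correct outside one common set of $o(n)$ nodes. If $\alpha<2/3$, every node is misclassified by some strict local maximum, although each of these maxima makes only $o(n)$ errors. A second transition occurs at $\alpha=1$, below which every node is brought to a near tie by some strict local maximum. In the same range of $\alpha$, we find the exponent of the row norm that Bandeira, Boumal and Voroninski identified as the bottleneck of their analysis.

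## 1. Introduction

Semidefinite relaxations of estimation problems are often solved by local search over a low-rank factor. Since one cannot easily predict where a local method stops, it is attractive to prove that every point where it could stop is a good estimator. Bandeira, Boumal and Voroninski (2016), henceforth BBV, did so for synchronization over $\mathbb Z_2$ with a factor of rank two. They showed that all second-order critical points correlate with the truth at a large constant signal-to-noise ratio, and equal it at a polynomially large one.

The second statement has since been pushed to the information-theoretic threshold (McRae, 2025). Below that threshold, the available guarantees bound the total error of each critical point. They do not say where the errors fall. One might hope that they fall on the few nodes whose measurements are poor, so that a well-measured node gets the right label at every local optimum.

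This question is tied to a step that BBV single out. Their Lemma 13 bounds the largest row of the noise matrix multiplied by a critical point. They expect this bound to be loose for Gaussian noise, and they identify it as the limiting step of their argument.

We find the exponent of that row norm, and decide when the hope above is justified. There turn out to be two thresholds, at one half and at one third of the squared signal-to-noise ratio needed for exact recovery. Below the lower one, no label is common to all local optima, and one can prescribe the labels of a polynomially large set of nodes. We determine the exponent of that size as well. The guarantees and the counterexamples are both new, to our knowledge.

Our results concern rank two and Gaussian noise. They require the squared signal-to-noise ratio to grow faster than $\log\log n$, so a constant ratio is not covered.

### Notation

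We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of an array whose rows lie in $\mathbb R^2$, and the operator norm of any other matrix. In $\mathbb R^2$ the norm is $|\cdot|$, the basis is $e_x,e_y$, and subscripts $x,y$ denote coordinates. The entrywise product is $\circ$. An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement is less likely than any fixed power of $1/n$.

## 2. $\mathbb Z_2$ synchronization below the exact recovery threshold

Labels $z\in\{\pm1\}^n$ are observed through
$$Y=zz^T+\sigma W,\qquad \lambda=\sqrt n/\sigma,\tag{1}$$
where $W$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. Exact recovery has its threshold at $\lambda^2=2\log n$. Below it, for $\lambda\to\infty$, the optimal fraction of errors is $e^{-(1+o(1))\lambda^2/2}$, and the semidefinite relaxation attains this rate (Fei and Chen, 2020; Gao and Zhang, 2022). We assume throughout that
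$$\lambda^2/\log\log n\to\infty\qquad\text{and}\qquad\lambda^2\le2\log n.\tag{2}$$

### 2.1 The Burer–Monteiro approach, node by node

The rank-two problem is
$$\max\ \mathrm{Tr}(Q^TYQ)\quad\text{over }Q\in\mathbb R^{n\times2}\text{ with unit rows }q_1,\dots,q_n.\tag{3}$$
Let $\mathcal C$ be its set of second-order critical points. We call a local maximum *strict* if its Hessian is negative definite apart from the direction of global rotation.

BBV proved that $QQ^T=zz^T$ on $\mathcal C$ when $\lambda\ge Cn^{1/3}$. Improvements, some at higher rank, came from Ling, Xu and Bandeira (2019), McRae et al. (2024), and Rakoto Endor and Waldspurger (2024). McRae (2025) reached $\lambda^2\ge(2+\varepsilon)\log n$ at rank two. Mei et al. (2017) extended the correlation bounds to higher ranks. Spurious optima are known for designed cost matrices (Waldspurger and Waters, 2020; O'Carroll et al., 2022).

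Entrywise bounds are available for particular estimators, such as leading eigenvectors (Abbe et al., 2020) and global optima in phase synchronization (Zhong and Boumal, 2018; see Zhang, 2025, for higher noise). Those arguments follow one solution as the data change, and do not apply to all of $\mathcal C$.

We begin with the row norm. Lemma 13 of BBV bounds it by $O(\sqrt{n\log n}+n/\sqrt\lambda)$. If $Q$ were independent of $W$, it would be $O(\sqrt{n\log n})$.

**Theorem 1.** *Assume (1) and (2), and fix $\varepsilon>0$. Then, w.o.p.,*
$$e^{-\varepsilon\lambda^2}\le\frac{\max_{Q\in\mathcal C}\max_i|e_i^TWQ|}{\sqrt n+ne^{-\lambda^2/2}}\le e^{\varepsilon\lambda^2}.$$

**Proof.** The upper bound is in Lemma 8. If $ne^{-(1+\varepsilon)\lambda^2}\ge1$, the lower bound follows from Theorem 15 with $|K|=1$. Otherwise $ne^{-\lambda^2/2}\le\sqrt n\,e^{\varepsilon\lambda^2/2}$, and it follows from $\|WQ\|\ge(1-o(1))n$, which is in Lemma 7. ∎

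So the order suggested by independence persists, up to $n^{o(1)}$, exactly down to $\lambda^2=\log n$. When (2) holds and $\lambda^2=o(\log n)$, the row norm is $n^{1-o(1)}$, and the exponent in the bound of BBV cannot be improved.

To discuss labels, let $\hat v$ be a top unit right singular vector of $Q$, with $z^TQ\hat v\ge0$. The *margin* of node $i$ is
$$m_i(Q)=z_i\langle q_i,\hat v\rangle\in[-1,1].$$
The estimator $\mathrm{sign}(Q\hat v)$ is correct at $i$ when $m_i>0$. In the next two theorems, $\varepsilon>0$ is fixed and $K$ is a nonempty deterministic set of nodes.

**Theorem 2 (Ties).** *Assume (1) and (2).*

*(a) If $|K|\le ne^{-(1+\varepsilon)\lambda^2}$, then w.o.p. some strict local maximum has $m_i=o(1)$ for all $i\in K$.*

*(b) If $|K|\ge ne^{-(1-\varepsilon)\lambda^2}$, then with high probability every $Q\in\mathcal C$ has average margin $1-o(1)$ on $K$.*

**Theorem 3 (Labels).** *Assume (1) and (2).*

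*(a) If $|K|\le ne^{-(3/2+\varepsilon)\lambda^2}$ and $\tau\in\{\pm1\}^K$ is deterministic, then w.o.p. some strict local maximum has $m_i=\tau_i+o(1)$ for all $i\in K$.*

*(b) If $|K|\ge ne^{-(3/2-\varepsilon)\lambda^2}$, then with high probability every $Q\in\mathcal C$ has $m_i>0$ for all but $o(|K|)$ nodes of $K$.*

**Proof of Theorems 2 and 3.** Parts (a) are Theorem 15. Parts (b) follow from Theorem 10. Indeed, each node is excluded there with probability $o(1)$, so only $o(|K|)$ nodes are excluded, by Markov's inequality. ∎

**Corollary 4.** *Let $\lambda^2=\alpha\log n$ (equivalently, $\sigma^2=n/(\alpha\log n)$), with $\alpha$ fixed. Put $\underline m_i=\min_{Q\in\mathcal C}m_i(Q)$. The following hold w.o.p.*

1. *If $1<\alpha\le2$, then $\underline m_i=1-o(1)$ for all but $n^{1-\alpha/2+o(1)}$ nodes.*
2. *If $2/3<\alpha<1$, then $\underline m_i>0$ for all but $n^{1-\alpha/2+o(1)}$ nodes, yet every node has margin $o(1)$ at some strict local maximum.*
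3. *If $0<\alpha<2/3$, then every node has margin $-1+o(1)$ at some strict local maximum, yet each $Q\in\mathcal C$ misclassifies at most $n^{1-\alpha/2+o(1)}$ nodes.*

**Proof.** Apply Theorems 10 and 15 to each singleton and take a union bound. The counts come from Lemmas 6(b) and 7. ∎

**Remark 5 (Rounding).** A random hyperplane separates $z_iq_i$ from $\hat v$ with probability $\arccos(m_i)/\pi$. The node-wise threshold is therefore $\alpha=1$ for hyperplane rounding, compared with $\alpha=2/3$ for rounding along $\hat v$.

These results limit what can be deduced from local optimality. They do not say that a randomly initialized solver is likely to err at a given node.

The exponents have a short heuristic explanation. About $M=ne^{-\lambda^2/2}$ nodes receive almost no net signal. The reaction of the other nodes gives each of them two stable positions, which are mirror images across the signal axis. Choosing these positions well exerts a force $M/\sqrt n$ on a given node, but this force is orthogonal to the axis and can only produce a tie. To reverse a label, one must use them to displace about $M$ other such nodes along the axis, each by $\sqrt{M/n}$. This two-step force is $M^{3/2}/n$. The two forces are of order one at $\alpha=1$ and $\alpha=2/3$, respectively.

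The reaction term is that of Thouless, Anderson and Palmer (1977), used for this model by Javanmard et al. (2016). That it can create double wells is known in the physics of glasses (Kühn and Horstmann, 1997). The resulting one-node energy is that of Stoner and Wohlfarth (1948). We choose positions by a Hebbian rule, as in Hopfield (1982), and control them by a leave-one-out argument in the manner of Zhong and Boumal (2018).

## 3. Proof of the main results

Set
$$\eta=e^{-\lambda^2/4},\qquad M=n\eta^2,\qquad\ell=(\log n)^{-2}.$$
Then $n^{-1/2}\le\eta\to0$ and $\eta\sqrt M=M/\sqrt n=\sqrt n\,\eta^2$. Adapting notation of Erdős, Knowles and Yau (2013), we write $X\prec X'$, or $X=O_\prec(X')$, if for every fixed $c>0$ we have $|X|\le\eta^{-c}X'$ w.o.p. By (2), $\log n\prec1$ and $e^{O(\lambda)}\prec1$. All bounds are uniform over nodes and over $\mathcal C$.

Conjugating by $\mathrm{diag}(z)$, assume $z=\mathbf1$. Rescaling the cost or changing its diagonal does not affect the problem. We may therefore use the cost $A$ that has off-diagonal entries $\lambda Y_{ij}/n$ and for which $A-\frac\lambda n\mathbf{11}^T$ is a GOE matrix with off-diagonal variance $1/n$. By Lemma 7 of BBV, $Q=[x\ y]$ lies in $\mathcal C$ exactly when, for some $\mu\in\mathbb R^n$,
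$$(AQ)_j=\mu_jq_j\ \text{ for all }j,\qquad L:=\mathrm{diag}(\mu)-A\circ QQ^T\succeq0.\tag{4}$$
In angular coordinates the Hessian is $-2L$, and $L\mathbf1=0$.

Let $h=A\mathbf1$. It is independent of the compression of $A$ to $\mathbf1^\perp$, and the two together determine $A$. Hence we can write
$$A=J+\tfrac1n(d\mathbf1^T+\mathbf1d^T),\qquad d=(I-\tfrac1{2n}\mathbf{11}^T)(h-J\mathbf1),$$
with $J$ a GOE matrix independent of $h$. With $U=Q-[\mathbf1\ 0]$, this gives
$$AQ=[h\ 0]+JU+\tfrac1n(d\mathbf1^TU+\mathbf1d^TU).\tag{5}$$

Fix a deterministic set $K$ with $1\le|K|\le M$, and define
$$T=K\cup\{j:h_j\le200\},\quad H=T^c,\quad G=(\mathrm{diag}(h_H)-J_{HH})^{-1},\quad B=GJ_{HT}.$$
The following estimates are proved in the appendix.

**Lemma 6.** *There is a number $\chi$, depending only on $h$ and $K$, such that the following hold.*

*(a) W.o.p., $J$, $W/\sqrt n$ and $A-\frac\lambda n\mathbf{11}^T$ have norm at most $3$, the spectrum of $G$ lies in $[1/\log n,1/197]$, and $1/\log n\le\chi\le1$. The entries of $h,d$ are $\prec1$, and those of $J,A$ are $\prec n^{-1/2}$.*

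*(b) We have $|T|\prec M$. Every interval of length $s$ in $[-2,2]$ contains $\prec1+Ms$ of the $h_j$. If $\lambda^2\le\log n$, then $[\ell,2\ell]$ contains $\succ M$ of them.*

*(c) Every submatrix of $J$ with at most $k$ rows and $k$ columns has norm $\prec\sqrt{k/n}$.*

*(d) The entries of $B$ are $\prec n^{-1/2}$, and those of $\mathbf1^TB$ are $\prec1$. Any $\lceil M\rceil$ rows of $B$ form a matrix of norm $\prec\eta$.*

*(e) We have $\|J_{TH}GJ_{HT}-\chi I\|\prec\eta$. This remains true, with the same $\chi$, when any one index is moved from $H$ to $T$.*

### 3.1 Guarantees for all second-order critical points

Let $Q\in\mathcal C$, rotated so that $\mathbf1^Ty=0$ and $r=\mathbf1^Tx/n\ge0$. By (4), $\mu_j\ge A_{jj}\ge-1$.

We will use an elementary fact. If $|q|=1$, $\mu\ge-1$, $t\ge4$ and $\mu q=te_x+f$, then
$$|q-e_x|\le4|f|/t,\qquad|\mu-t|\le2|f|.\tag{6}$$
For $\mu>0$ this follows from the triangle inequality. For $\mu\le0$ it follows from $|f|\ge t-1$.

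Our first step is a contraction argument like that of Gao and Zhang (2022).

**Lemma 7.** *We have $\|U\|^2\prec M$ and $\hat v=e_x+O_\prec(\eta^2)$. In particular, $\prec M$ nodes have $m_i\le0$, and $\|WQ\|\ge(1-o(1))n$ w.o.p.*

**Proof.** When $\|W\|\le3\sqrt n$, Lemma 9 of BBV gives $r\ge1-24/\lambda$, so $r\ge1/2$. Write $AQ=r[h\ 0]+AV$, where $V$ is the projection of $U$ onto $\mathbf1^\perp$. Then $\|AV\|\le3\|U\|$. Applying (6) with $t=rh_j\ge100$ gives $\|U_H\|\le0.12\|U\|$. Since $\|U_T\|^2\le4|T|$, the first claim follows.

Because $x^Ty=(x-\mathbf1)^Ty$, we have $Q^TQ=\mathrm{diag}(n,0)+O_\prec(M)$. This gives the claim on $\hat v$, and hence the count. Finally, $\|WQ\|\ge\|W\mathbf1\|-\|W\|\|U\|=(1-o(1))n$. ∎

By (5) and Cauchy–Schwarz, $AQ=[h\ 0]+\varphi$, where $\varphi=JU+\xi$ and all entries of $\xi$ are $\prec\eta$. We next eliminate the nodes in $H$.

**Lemma 8.** *We have $E:=\|x_H-\mathbf1\|+\|y_H-By_T\|\prec\eta\sqrt M$. For $j\in T$,*
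$$\mu_jx_j=h_j+a_j,\qquad(\mu_j-\chi)y_j=b_j,\qquad\text{where }\|a\|+\|b\|\prec\eta\sqrt M.\tag{7}$$
*Moreover, $\max_i|e_i^TWQ|\prec\sqrt n+M$.*

**Proof.** Since $J_{HT}+J_{HH}B=\mathrm{diag}(h_H)B$,
$$\varphi_H=\Big(\xi_H+[\,J_{HT}(x_T-\mathbf1)\ \ \mathrm{diag}(h_H)By_T\,]\Big)+J_{HH}[\,x_H-\mathbf1\ \ y_H-By_T\,].$$
By Lemma 6(c,d), the $\lceil M\rceil$ largest rows of the first term have total norm $\prec\eta\sqrt M$. Its other rows therefore have norm at most some $s\prec\eta$. The second term has norm at most $3E$.

For $j\in H$, put $\omega_j=\min(|\varphi_j|,|\varphi_j|^2)$. The inequality $\min(t,t^2)\le4s^2+2(t-s)_+$ gives
$$\|\omega\|\le6E+O_\prec(\eta\sqrt M).$$
By (6), $|q_j-e_x|\le|\varphi_j|/50$. Hence $1-x_j\le\omega_j/50$, and $g_j:=(h_j-\mu_j)y_j$ satisfies $|g_j|\le2\omega_j$.

The second column of (5) reads $y_H-By_T=G(g+t\mathbf1)$, with $t=d^Ty/n$. Eliminating $t$ by means of $\mathbf1^Ty=0$, we find
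$$y_H-By_T=\Big(G-\frac{G\mathbf{11}^TG}{\mathbf1^TG\mathbf1}\Big)g-\frac{\mathbf1^Ty_T+\mathbf1^TBy_T}{\mathbf1^TG\mathbf1}\,G\mathbf1.$$
The matrix in parentheses lies between $0$ and $G$. The last term has norm $\prec M/\sqrt n$. Thus
$$E\le6\left(\tfrac1{50}+\tfrac2{197}\right)E+O_\prec(\eta\sqrt M),$$
which proves the first claim. Substituting it in $\varphi_T=\xi_T+J_{TT}U_T+J_{TH}U_H$, and using Lemma 6(c,e), gives (7).

Taking $K=\{i\}$ in (7) gives $|(AQ)_i|\prec1+M/\sqrt n$. The last claim follows, because w.o.p.
$$|(AQ)_i-n^{-1/2}e_i^TWQ|\le\lambda+1.\tag{8}$$
∎

The second-order condition now shows that $x_T$ is almost determined by $h$. Let $\bar x_j$ be the point of $[-1,1]$ nearest to $h_j/\chi$. Note that $\bar x_H=\mathbf1$.

**Lemma 9.** *We have $\|x_T-\bar x_T\|_1\prec1+\eta M$.*

**Proof.** Fix $j\in T$. Let $\beta$ be the $j$th column of $B$, extended by zero, and put $v=e_j+x_j\beta$. Then
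$$v^TLv=\mu_j-A_{jj}-2x_j\sum_{l\in H}A_{jl}\langle q_j,q_l\rangle\beta_l+x_j^2\Big(\sum_{l\in H}\mu_l\beta_l^2-\beta^T(A\circ QQ^T)\beta\Big).$$
We make three replacements, each at a cost $\prec\eta$.

- Replace $q_l$ by $e_x$ for $l\in H$. This uses $|A_{jl}|,|\beta_l|\prec n^{-1/2}$, $\|A\|\prec1$ and $\|U\|\prec\eta\sqrt n$.
- Replace $\mu_l$ by $h_l$. This uses (6) and $\|\varphi\|\prec\eta\sqrt n$.
- Replace $A$ by $J$. This uses $\mathbf1^T\beta\prec1$ and $d^T\beta\prec\sqrt n$.

By Lemma 6(e), $J_{jH}\beta=\beta^TG^{-1}\beta=\chi+O_\prec(\eta)$. Hence
$$0\le v^TLv=\mu_j-\chi x_j^2+O_\prec(\eta).$$

Define $t_j$ by $\chi t_j=|a_j|+|b_j|+(\chi x_j^2-\mu_j)_+$, so that $\|t\|\prec\eta\sqrt M$. Drop the index $j$, and put $p=h/\chi$ and $\rho=\big||p|-1\big|$. From (7),
$$\chi y(p-x)=bx-ay,\qquad\mu-\chi x^2=\chi\big(x(p-x)+y^2\big)+ax+by.$$
Therefore $|y||p-x|\le t$ and $x(x-p)\le y^2+t$. We claim that
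$$|x-\bar x|\le3t(1+\rho^{-1/2}).$$

By symmetry, assume $x\ge0$. If $x<1/2$ or $y^2\ge\rho/2$, use $|x-\bar x|\le|x-p|\le t/|y|$. Otherwise $|p-x|\ge\rho-y^2\ge\rho/2$, so $|y|\le2t/\rho$ and $y^2\le t\sqrt{2/\rho}$. If $p\ge x$, then $|x-\bar x|\le1-x\le y^2$. If $p<x$, then $|x-\bar x|\le2(y^2+t)$. This proves the claim.

By Lemma 6(b), there are $\prec1+\eta M$ indices with $\rho_j\le\eta$. By a dyadic decomposition, the other indices in $T$ satisfy $\sum1/\rho_j\prec M+1/\eta$. Summing the claim over them, with Cauchy–Schwarz, finishes the proof. ∎

**Theorem 10.** *Let $K$ be a nonempty deterministic set of any size, and let $K_0=\{i\in K:h_i\ge3\}$. Uniformly over $\mathcal C$,*
$$\#\{i\in K_0:m_i\le0\}\prec n\eta^6+\eta^2|K|,\qquad\sum_{i\in K_0}(1-m_i)\prec n\eta^4+\eta^2|K|.$$

**Proof.** Suppose first that $|K|\le M$. We improve the bound (7) on $a_K$ by approximating $x$ within a small family that is independent of the rows of $J$ indexed by $K$.

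Obtain $\tilde y$ from $y_T$ by rounding to multiples of $1/n$ and setting the entries in $K$ to zero. Then $\|y_H-B\tilde y\|\prec\eta\sqrt M+\sqrt{|K|}$. Let $v$, supported on $H$, have entries $-(B\tilde y)_l^2/2$, with the $\lceil M\rceil$ largest in magnitude set to zero. By Lemma 6(d), $\|v\|\prec\eta^2\sqrt n$, and the removed entries have total magnitude $\prec\eta^2M$.

Put $w=x-\bar x-v$. We have the identity $x_l-1+y_l^2/2=-(1-x_l)^2/2$, and the bound
$$\sum_{l\in H}|y_l^2-(B\tilde y)_l^2|\le\|y_H-B\tilde y\|\,\|y_H+B\tilde y\|.$$
With Lemmas 7–9, these give
$$\|w\|_1\prec\eta M+\sqrt{M|K|},\qquad\|w\|\prec\sqrt M.$$

We apply the rows $J_{K\cdot}$ to the three parts of $x-\mathbf1=(\bar x-\mathbf1)+v+w$.

- The vector $\bar x$ depends only on $h$, so $\|J_{K\cdot}(\bar x-\mathbf1)\|\prec\eta\sqrt{|K|}$.
- The vector $v$ belongs to a family of at most $(2n+1)^{|T|}$ vectors, which is independent of $J_{KH}$ given $h$. Gaussian concentration and a union bound give $\|J_{KH}v\|\prec\|v\|\sqrt{M/n}\prec\sqrt n\,\eta^3$.
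- Split $w$ into blocks of $|K|$ entries, in decreasing order of magnitude. The norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt{|K|}$. By Lemma 6(c), $\|J_{K\cdot}w\|\prec\sqrt n\,\eta^3+\eta\sqrt{|K|}$.

Hence $\|a_K\|\prec\sqrt n\,\eta^3+\eta\sqrt{|K|}$. Since $\mu_im_i=\langle(AQ)_i,\hat v\rangle$, Lemma 7 and (7) yield
$$\sum_{i\in K}(\mu_im_i-h_i)^2\prec n\eta^6+\eta^2|K|,\qquad\sum_{i\in K}(\mu_i-1)_+^2y_i^2\prec n\eta^4+\eta^2|K|.$$
Both bounds extend to any $K$, by splitting it into $O(1+|K|/M)$ sets of size at most $M$.

So all but $O_\prec(n\eta^6+\eta^2|K|)$ nodes of $K_0$ have $\mu_im_i\ge2$. As $\mu_i\ge-1$, these nodes have $\mu_i\ge2$ and $m_i>0$. They also satisfy $1-m_i\le y_i^2+O_\prec(\eta^2)$. Both claims follow. ∎

### 3.2 Local maxima with prescribed margins

We treat two cases together:

- the *tie case*, where $1\le|K|\le n\eta^{4+4\varepsilon}$;
- the *label case*, where $1\le|K|\le n\eta^{6+4\varepsilon}$ and signs $\tau$ are given.

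In both, $\eta\ge n^{-1/4}$ and $|K|\le\eta^2M$. Put $\delta=\min(\varepsilon,1)/100$ and $s_k=\eta^{1-k\delta}$. A quantity that is $\prec s_k$ is $o(s_{k+1})$ w.o.p.

Given $f\in\mathbb R^2$, call a unit vector $q=(x,y)$ a *$\kappa$-stable response* to $f$ if, for some $\mu$,
$$\mu q=f+\chi ye_y\qquad\text{and}\qquad\mu-\chi x^2\ge\kappa.$$
The next lemma is proved in the appendix.

**Lemma 11.** *A smooth selection of $\kappa$-stable responses on a convex set is $1/\kappa$-Lipschitz. The following selections exist.*

*(a) Off the segment $[-\chi,\chi]\times\{0\}$, there is a selection $\Phi^*$ that is $\max(|f_x|-\chi,|f_y|)$-stable at $f$. It satisfies $\big|\Phi^*(f)-f/|f|\big|\le2/|f|$.*

*(b) If $\chi-|t|\ge\eta^{10\delta}$, there are two $\frac12\eta^{10\delta}$-stable selections $\Phi^\pm$ on the disc of radius $s_6$ about $(t,0)$. Their values at the center are $(x,y)=(t/\chi,\pm\sqrt{1-t^2/\chi^2})$, and there*
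$$\partial_{f_y}\Phi^\pm=\frac{x}{\chi y^2}(-y,x).$$
*If $t\in[\ell,2\ell]$, their first two derivatives are $\prec1$ on the disc.*

Responses are nearly degenerate when $|h_j|\approx\chi$. We will use some of the bistable nodes to push these nodes away from degeneracy, and others to act on $K$.

**Links.** A link consists of a source set $D_k$, a target set $R_k$, and a unit vector $u_k$ supported on $R_k$ with entries of equal magnitude. Let $N=\lceil\eta^{10\delta}M\rceil$. Using $h$ alone, choose disjoint sets
$$D_1,D_2,D_3\subset\{j\notin K:h_j\in[\ell,2\ell]\},\qquad|D_1|,|D_2|\succ M,\quad|D_3|=N.$$
The targets are as follows.

- In both cases, $R_1=\{j\notin K:\big||h_j|-\chi\big|\le\eta^{10\delta}\}$, so $|R_1|\prec N$. We omit this link if $R_1$ is empty.
- In the tie case, $R_2=K$ and there is no third link.
- In the label case, $R_3=K$, $u_3=\tau/\sqrt{|K|}$ and $R_2=\{j\in D_3:(Ju_3)_j<0\}$. W.o.p., $|R_2|\ge N/4$.

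For $k=1,2$, let $u_k=\mathbf1_{R_k}/\sqrt{|R_k|}$. All these sets lie in $T$.

Put $\zeta_k=(Ju_k)_{D_k}$. The blocks $D_k\times R_k$ involve disjoint sets of independent entries of $J$. Revealing $\zeta_3$ first, we see that the entries of all the $\zeta_k$ are independent $\mathcal N(0,1/n)$ variables given $h$. Let $\mathcal F$ be generated by $h$ and the $\zeta_k$. Gaussian conditioning lets us write
$$J=\hat J+C,\qquad C=\sum_k(c_ku_k^T+u_kc_k^T),\qquad c_k=\zeta_k-(\hat Ju_k)_{D_k},\tag{9}$$
where $\hat J$ is a GOE matrix independent of $\mathcal F$. Each $c_k$ is supported on $D_k$ and has entries $\prec n^{-1/2}$.

**Responses.** For $k=1,2$, let
$$t_k=\sum_{j\in D_k}|\zeta_{kj}|\sqrt{1-h_j^2/\chi^2},\qquad\text{so that}\qquad M/\sqrt n\prec t_k\prec M/\sqrt n.$$
In the label case, let $b_0=t_2/\sqrt{|R_2|}$, so that $s_5\prec b_0\prec s_5$. Assign to each $j\in T$ a selection $\Phi_j$ on a closed convex domain.

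| Node $j$ | Selection | Domain |
|---|---|---|
| in $D_k$, $k=1,2$ | $\Phi^{\mathrm{sign}\,\zeta_{kj}}$ | disc of radius $s_3$ about $(h_j,0)$ |
| in $R_1$ | $\Phi^*$ | $f_y\ge s_4$ |
| in $K$, tie case | $\Phi^*$ | $f_y\ge1$ |
| in $K$, label case | $\Phi^*$ | $\tau_jf_x\ge2$ |
| in $R_2$, label case | $\Phi^+$ | disc of radius $s_3$ about $(h_j,b_0)$ |
| any other | $\Phi^+$ if $h_j\in(-\chi,\chi)$, else $\Phi^*$ | disc of radius $s_3$ about $(h_j,0)$ |

All these selections are $s_4$-stable and $\mathcal F$-measurable. Extend each to $\mathbb R^2$ by first projecting onto its domain. The extensions are $1/s_4$-Lipschitz.

For $j\in H$ and $|f|\le s_2$, define
$$\nu_j(f)=\frac{h_je_x+f}{|h_je_x+f|}-e_x-\frac{f_y}{h_j}e_y,$$
and extend it by projection as well. It is $O(s_2)$-Lipschitz, bounded by $O(s_2^2)$, and zero at the origin.

**A truncated system.** Given a symmetric matrix $Z$ and an array $\xi$, put $\varphi=ZU+\xi$, and let $y$ be the second column of $U$. Consider the equations
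$$U_j=\frac{\varphi_{jy}}{h_j}e_y+\nu_j(\varphi_j)\quad(j\in H),\qquad U_j=\Phi_j(f_j)-e_x\quad(j\in T),\tag{10}$$
where $f_j=h_je_x+\varphi_j-\chi y_je_y$. We also use this system with one node deleted.

Put $G_Z=(\mathrm{diag}(h_H)-Z_{HH})^{-1}$. Call $Z$ *admissible* if
$$\|Z\|\le4,\qquad\|Z_{TT}\|\le s_2,\qquad\|Z_{TH}G_ZZ_{HT}-\chi I\|\le s_2.$$

**Lemma 12.** *For admissible $Z$, system (10) has a unique solution, and $\|U\|=O(\sqrt{|T|}+\|\xi\|)$. If $\xi$ changes by $\Delta\xi$, then*
$$\Delta U_H=[\,0\ \ G_Z(Z_{HT}\Delta y_T+\Delta\xi_{Hy})\,]+O(s_2)(\|\Delta U_T\|+\|\Delta\xi\|),\tag{11}$$
$$\|\Delta U_T\|=O(1/s_4)\big(\|\Delta\xi_T\|+\|Z_{TH}G_Z\Delta\xi_{Hy}\|+s_2\|\Delta\xi\|\big).\tag{12}$$

**Proof.** The right side of the equations on $H$ is $\frac1{100}$-Lipschitz in $\varphi$ and vanishes at zero. For fixed $U_T$, these equations thus have a unique solution, with $\|U_H\|=O(\|U_T\|+\|\xi\|)$ and $\|\Delta\varphi_H\|=O(\|\Delta U_T\|+\|\Delta\xi\|)$. Its first column is $\nu_x$. Its second is
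$$y_H=G_Z(Z_{HT}y_T+\xi_{Hy})+(I+G_ZZ_{HH})\nu_y.\tag{13}$$
This proves (11) for arbitrary changes of $U_T$ and $\xi$.

Substitute (11) in the definition of $f_T$. By admissibility, the term $-\chi\Delta y_T$ cancels the response of $H$ up to $O(s_2)\|\Delta U_T\|$. Hence $\|\Delta f_T\|$ is at most $O(s_2)\|\Delta U_T\|$ plus a constant times the sum in parentheses in (12). The equations on $T$ therefore define a contraction, with factor $O(s_2/s_4)=o(1)$. The remaining claims follow, as $|U_j|\le2$ on $T$. ∎

To reproduce the last term of (5), take $Z=J$ and
$$\xi=[\,\theta_0d+\theta_1\mathbf1\ \ \ \theta_2\mathbf1\,],\qquad\theta\in[-s_1,s_1]^3.$$
W.o.p. $J$ is admissible. The solution $U$ is then continuous in $\theta$, and $\|U\|\prec s_1\sqrt n$.

**Lemma 13.** *Uniformly in $\theta$ and in $j\in\{1,\dots,n\}$,*
$$\varphi_j-\chi y_je_y=\sum_ku_{kj}\,c_k^TU+O_\prec(s_1)+O(s_2|U_j|).$$

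**Proof.** Let primes denote objects computed after setting row and column $j$ of $\hat J$ to zero, with $\mathcal F$ unchanged. Then
$$c_k-c_k'=-u_{kj}\hat J_{D_kj}-1_{\{j\in D_k\}}(\hat Ju_k)_je_j.$$
Thus $C-C'$ is supported on $T\times T$ and has norm $\prec\eta$.

Let $w$ be independent of row $j$ of $\hat J$ given $\mathcal F$, with entries at most $2$ in magnitude on $T$. Then
$$\|(C-C')w\|\prec\eta.\tag{14}$$
Indeed, $|u_{kj}||u_k^Tw|\le2$ because the entries of $u_k$ have equal magnitude, and $u_k^Tw\prec\sqrt M$. Gaussian tails give $\|\hat J_{D_kj}\|\prec\eta$, $\hat J_{jD_k}w_{D_k}\prec\eta$ and $(\hat Ju_k)_j\prec n^{-1/2}$. These bound every term of (14). Taking $w=\mathbf1$ shows that $\|d-d'\|\prec1$, and so $\|\xi-\xi'\|\prec s_1$.

Let $S$ be the set of nodes other than $j$. For the rest of this proof, $T$, $H$ and $G$ refer to $S$. By Lemma 6, both $J_{SS}$ and $J'_{SS}$ are admissible w.o.p. Let $U'$ solve (10) for $(J'_{SS},\xi'_S)$, and set $U'=0$ if $J'_{SS}$ is not admissible. It is independent of row $j$ of $\hat J$.

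Both $U_S$ and $U'$ solve (10) with matrix $J_{SS}$, for arrays that differ by
$$\Delta\xi=J_{Sj}U_j+(\xi-\xi')_S+(C-C')_{SS}U'=J_{Sj}U_j+O_\prec(s_1).$$
Here we used (14). Lemma 6(c,e) gives
$$\|J_{Tj}\|\prec\eta,\qquad\|J_{TH}GJ_{Hj}\|\prec\eta,\qquad J_{jH}GJ_{Hj}=\chi+O_\prec(\eta).$$
By (12), $\Delta U=U_S-U'$ satisfies $\|\Delta U_T\|\le|U_j|+O_\prec(s_1/s_4)$. Then (11) gives
$$J_{jS}\Delta U=\chi y_je_y+O_\prec(s_1)+O(s_2|U_j|).$$

Next, by (9),
$$J_{jS}U'=\hat J_{jS}U'+\sum_kc_{kj}u_k^TU'+\sum_ku_{kj}c_k^TU'.$$
The first term is $\prec s_1$ by independence, and the second is $\prec\eta$. Replacing $U'$ by $U$ in the third costs at most $\sum_k\|c_k\|\|\Delta U_T\|\prec\eta$. The claim now follows from
$$\varphi_j=J_{jj}U_j+J_{jS}\Delta U+J_{jS}U'+\xi_j.$$

For uniformity in $\theta$, apply the Gaussian tail bounds involving $U'$ on a grid of mesh $n^{-10}$. They extend to the whole cube, since Lemma 12 shows that $U'$ is w.o.p. $n$-Lipschitz in $\theta$. ∎

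**Lemma 14.** *W.o.p., for every $\theta$, none of the projections in (10) is active. On $H$ we have $|\varphi_j|\prec s_1$. For $j\in K$,*
$$f_j=\frac{t_2}{\sqrt{|K|}}(e_y+o(1))\ \text{ in the tie case},\qquad f_j=\frac{t_3}{\sqrt{|K|}}(\tau_je_x+o(1))\ \text{ in the label case},$$
*where $t_3\succ\sqrt n\,\eta^{3+5\delta}$. In both cases the scalar factor is at least $\eta^{-\varepsilon}$.*

**Proof.** For $j\in H$, all $u_{kj}$ vanish and $|U_j|\le|\varphi_j|/100$. Lemma 13 then gives $|\varphi_j|\prec s_1$, which is inside the radius $s_2$. For $j\in T$, it gives
$$f_j=h_je_x+\sum_ku_{kj}\,c_k^TU+O(s_2).\tag{15}$$

For $j\in D_1\cup D_2\cup D_3$, let $q_j^0$ be the value at $(h_j,0)$ of the branch $\Phi^\pm$ assigned to $j$. On $D_1\cup D_2$, the choice of domains forces $U_j=q_j^0-e_x+O_\prec(s_3)$. For $k=1,2$, we have $\sum_j\zeta_{kj}y_j^0=t_k$. The sums
$$\sum_{j\in D_k}\zeta_{kj}(x_j^0-1)\qquad\text{and}\qquad\sum_{j\in D_k}(\hat Ju_k)_j(q_j^0-e_x)$$
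are centered Gaussian given $h$ and $\mathcal F$, respectively, and both are $\prec\eta$. Since $\|c_k\|_1\prec t_k$ and $t_k\succ1$,
$$c_k^TU=t_k\big(e_y+O_\prec(s_3)\big),\qquad k=1,2.\tag{16}$$

In the label case, the domains force, for $j\in D_3$,
$$U_j=q_j^0-e_x+1_{\{j\in R_2\}}\big(\Phi^+(h_j,b_0)-q_j^0\big)+O_\prec(s_3).$$
Here $\ell\le x_j^0\le2/\log n$. By Lemma 11(b) and Taylor's formula, the difference in parentheses is $(b_0x_j^0/\chi)(-e_x+o(1))$. As $\zeta_{3j}<0$ on $R_2$, pairing these differences with $\zeta_3$ gives $t_3(e_x+o(1))$, where
$$t_3=\frac{b_0}\chi\sum_{j\in R_2}x_j^0|\zeta_{3j}|\succ\frac{Ns_5}{\sqrt n}\ge\sqrt n\,\eta^{3+5\delta}.$$
The rest of $c_3^TU$ consists of centered Gaussian sums that are $\prec\eta$, as before, and an error $\prec Ns_3/\sqrt n$. Both are $o(t_3)$. Hence $c_3^TU=t_3(e_x+o(1))$.

We now check the domains, using (15).

- A node in no target set has $f_j=(h_j,0)+O(s_2)$.
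- A node in $R_1$ has $f_{jy}\succ M/\sqrt{nN}\succ s_5$.
- A node in $R_2$, in the label case, has $f_j=(h_j,b_0)+O_\prec(b_0s_3)+O(s_2)$.
- For a node in $K$, the bound on $|K|$ gives $t_2/\sqrt{|K|}\succ\eta^{-2\varepsilon}$ in the tie case, and $t_3/\sqrt{|K|}\succ\eta^{5\delta-2\varepsilon}$ in the label case. These dominate $h_j\prec1$, so $f_j$ has the stated form.

In each case $f_j$ lies in its domain. ∎

**Theorem 15.** *W.o.p., problem (3) has a strict local maximum such that, for all $i\in K$:*

- *in the tie case, $m_i=o(1)$ and $|e_i^TWQ|\succ M/\sqrt{|K|}$;*
- *in the label case, $m_i=\tau_i+o(1)$.*

**Proof.** By Lemma 14, for every $\theta$ the array $Q=U+[\mathbf1\ 0]=[x\ y]$ has unit rows. It satisfies $\mu_jq_j=h_je_x+\varphi_j$, with
$$\mu_j=h_j+O_\prec(s_1)\ \text{ on }H,\qquad\mu_j-\chi x_j^2\ge s_4\ \text{ on }T.\tag{17}$$

*First-order condition.* Consider the continuous map
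$$\Psi(\theta)=\big(\theta_0-\mathbf1^T(x-\mathbf1)/n,\ \ \theta_1-d^T(x-\mathbf1)/n,\ \ \mathbf1^Ty\big).$$
Since $\|x-\mathbf1\|_1=\|U\|^2/2\prec ns_1^2$, its first two coordinates are $\theta_0+O_\prec(s_1^2)$ and $\theta_1+O_\prec(s_1^2)$. By (13), its third is $\theta_2\mathbf1^TG\mathbf1+O_\prec(n\eta)$, where $\mathbf1^TG\mathbf1\succ n$.

Each coordinate of $\Psi$ thus has opposite signs on the corresponding pair of faces of the cube. By the Poincaré–Miranda theorem, such a map has a zero. Fix one.

Comparing with (5), we get $(AQ)_j=\mu_jq_j+te_y$ for all $j$, where $t=d^Ty/n-\theta_2$. Symmetry of $A$ gives
$$0=x^TAy-y^TAx=t\,\mathbf1^Tx.$$
As $\mathbf1^Tx=(1-o(1))n$, we have $t=0$. So $Q$ is a critical point.

*Second-order condition.* Let $v\ne0$ satisfy $x^Tv=0$, and put $w=x\circ v$. Then $w\perp\mathbf1$, so $w^TAw=w^TJw$. Let $\tilde G=(G^{-1}-s_3I)^{-1}$, which is positive definite and equals $G+O(s_3)$. We have
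$$2w_H^TJ_{HT}w_T\le w_H^T\tilde G^{-1}w_H+w_T^TJ_{TH}\tilde GJ_{HT}w_T.$$
With Lemma 6(c,e), this gives
$$w^TAw\le\sum_{j\in H}(h_j-s_3)w_j^2+(\chi+O(s_3))\|w_T\|^2.$$
Also $(y\circ v)^TA(y\circ v)\prec s_1\|v\|^2$, because $\|y_H\|_\infty\prec s_1$, $\|A\|\prec1$ and $\|A_{TT}\|\prec\eta$. By (17),
$$v^TLv\ge(s_3-O_\prec(s_1))\|v_H\|^2+(s_4-O(s_3))\|v_T\|^2>0.$$
Since $L\mathbf1=0$ and $x^T\mathbf1\ne0$, the matrix $L$ is positive semidefinite with kernel spanned by $\mathbf1$. Hence $Q$ is a strict local maximum.

*Margins.* For $i\in K$, Lemmas 11(a) and 14 give $q_i=e_y+o(1)$ in the tie case, and $q_i=\tau_ie_x+o(1)$ in the label case. By Lemma 7, $m_i=x_i+o(1)$. Finally, $|(AQ)_i|\ge|f_i|-1$, so (8) gives the bound on the row of $WQ$. ∎

## Appendix A. Technical lemmas

**Proof of Lemma 6.** (a) The bounds on the norms and entries of $J$, $W$, $A$, $h$ and $d$ are standard Gaussian estimates. W.o.p. $\|h\|_\infty\le(\log n)^{2/3}$, which gives the bounds on $G$. With $\psi(t)=1/\max(t,1)$, define
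$$\chi=\mathbb E\big[n^{-1}\mathrm{Tr}\,\psi(\mathrm{diag}(h_H)-J_{HH})\,\big|\,h\big].$$
Clearly $\chi\le1$. Since $|H|\ge n/2$ by (b), we also have $\chi\ge1/(4\|h\|_\infty+12)\ge1/\log n$. The normalized trace is $n^{-1/2}$-Lipschitz in $J_{HH}$ for the Frobenius norm. Gaussian concentration therefore gives $n^{-1}\mathrm{Tr}\,G=\chi+O_\prec(1/n)$.

(b) In law, $h_j=\lambda+g_j+g_0/\sqrt n$, with independent standard Gaussians $g_0,\dots,g_n$. Condition on $g_0$, with $|g_0|\le\sqrt n$. The $h_j$ are then independent. On $(-\infty,200]$, their density and their total mass are $\prec\eta^2$. On $[0,1]$, their density is $\succ\eta^2$. Apply Chernoff's bounds, with a union bound over intervals whose endpoints are multiples of $1/n$.

(c, d) A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. The analogous bound holds, up to constants, for principal submatrices of a GOE matrix. A union bound over principal submatrices of size at most $2k$ gives (c).

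Given $h$ and $J_{HH}$, the columns of $B$ are independent centered Gaussians with covariance $G^2/n\preceq I/n$. Scalar tail bounds give the first two claims of (d). The matrix bound, with a union bound over sets of rows, gives the third.

(e) Condition on $h$ and $J_{HH}$. For a fixed unit vector $v$, the vector $J_{HT}v$ is $\mathcal N(0,I/n)$. Bernstein's inequality gives, for $t\le1$,
$$\mathbb P\big(|v^TJ_{TH}GJ_{HT}v-n^{-1}\mathrm{Tr}\,G|>t\big)\le2e^{-cnt^2}.$$
Take a union bound over a $\frac14$-net of size $9^{|T|}$, with $t$ a large multiple of $\sqrt{(|T|+\log^2n)/n}$, so that $t\prec\eta$. Removing one index from $H$ changes $\mathrm{Tr}\,G$ by $O(1)$, by eigenvalue interlacing. The same argument therefore proves the last statement. ∎

**Proof of Lemma 11.** Write $q=(\cos\vartheta,\sin\vartheta)$ and $\gamma(\vartheta)=\langle f,q\rangle+\chi y^2/2$. The equation $\mu q=f+\chi ye_y$ says that $\gamma'=0$, and then $\mu-\chi x^2=-\gamma''$. Differentiating $\gamma'=0$ gives
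$$\mathrm d\vartheta=\frac{\langle\mathrm df,(-y,x)\rangle}{\mu-\chi x^2}.\tag{18}$$
This proves the Lipschitz bound.

(a) Off the segment, the function $f_x^2/\mu^2+f_y^2/(\mu-\chi)^2$ of $\mu>\chi$ has negative derivative and decreases from above $1$ to $0$. Let $\mu$ be the point where it equals $1$, which is smooth in $f$. Set
$$\Phi^*(f)=\big(f_x/\mu,\ f_y/(\mu-\chi)\big).$$
Then $\mu-\chi x^2\ge\mu-\chi\ge\max(|f_x|-\chi,|f_y|)$. This response is the normalization of $f+\chi ye_y$, so it lies within $2/|f|$ of $f/|f|$.

(b) For $f=(t,0)$, the two stated points are critical, with $\mu=\chi$ and $-\gamma''=\chi y^2\ge\kappa_0:=\chi-|t|$. All derivatives of $\gamma$ in $(\vartheta,f)$ are bounded on the disc, and $s_6=o(\kappa_0^2)$.

Consequently, for a small constant $c$ and every $f$ in the disc, $-\gamma''\ge\kappa_0/2$ on the arc of radius $c\kappa_0$ about either point, and $\gamma'$ changes sign on that arc. Its unique zero there defines $\Phi^\pm$. Equation (18) gives the stated derivative, and bounds the first two derivatives by $O(\kappa_0^{-3})$. When $t\in[\ell,2\ell]$, we have $\kappa_0\ge1/(2\log n)$, so these are $\prec1$. ∎
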